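\documentclass[manuscript,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath,amsthm,enumitem}
\setcitestyle{acmnumeric}

\title[What Best Responses Can Implement]{What Best Responses Can Implement: A Convergence Trichotomy on Trees and a Barrier for Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A designer who wants selfish agents on a network to solve a locally verifiable task can give them a graphical game whose pure Nash equilibria encode solutions. We determine how fast best responses can be made to converge in this way on bounded-degree trees. Our mechanisms are local and anonymous and have a constant number of actions, and an adversary picks the initial profile and a fair schedule. For every task that is solvable on all such trees, the optimal convergence time is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$, and we characterize the three classes. The logarithmic upper bound assumes that each agent's fixed tie-breaking order is drawn at random; the other bounds hold for all orders.

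Convergence time can exceed distributed complexity by far. Equilibria of the minority game are computable in polylogarithmic time on bounded-degree graphs, yet at maximum degree 67 every mechanism of our kind needs $\Omega(n)$ rounds to reach one. We also show that if the mechanism must be an exact potential game, then some easy tasks cannot be implemented at all, even on trees. They include sinkless orientation, vertex coloring with $\Delta$ colors and edge coloring with $2\Delta-2$ colors.
\end{abstract}

\begin{document}
\maketitle

\section{Introduction}

Many coordination problems on networks are solved by agents who follow their own incentives. In a graphical game~\cite{KLS} these incentives are local, and the simplest model of play lets each agent in turn respond optimally to those around it. Such play may be slow, or it may settle in an undesirable equilibrium. A system designer can react by changing the game, usually to a potential game~\cite{MS,MW}, since convergence is then guaranteed. This raises two questions. Which tasks can be implemented in this way, and how fast can the best game for a task converge?

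Hirvonen, Schmid, Chatterjee and Schmid~\cite{HSCS} approached these questions through the LOCAL model of distributed computing~\cite{Linial}. They observed that a distributed algorithm can simulate fair best responses, so that distributed lower bounds limit every locally constructed game. They also showed that each task solvable in $O(\log^* n)$ rounds has a \emph{simulation game}, which converges in one round from an empty profile. For all other tasks they obtained only lower bounds, and they pointed out that actual convergence might be much slower.

Two later lines of work bear on this gap. Balliu et al.~\cite{Potential} proved that an equilibrium of a bounded-degree potential game with a fixed finite description can be computed in polylogarithmic time, although best responses in the game itself may need linear time. This leaves open whether a better game would be fast, and whether every task of polylogarithmic complexity has a potential game. The theory of \emph{local mending}~\cite{Mending} asks how far a partial solution must be modified to fill a hole. On trees this radius is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$, and auxiliary labels can make it constant exactly for the $O(\log^* n)$-time tasks. The mending radius only measures the existence of a repair, however. It does not say how agents with finitely many actions could find one. The standard conversion of distributed algorithms into self-stabilizing ones~\cite{AV} does not help here, as its memory grows with the running time.

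This paper determines the optimal convergence time of every solvable task on bounded-degree trees. As in the simulation games of~\cite{HSCS}, our mechanisms have a constant radius and a constant number of actions, and they use no identifiers. We ask for convergence from every initial profile. The optimal time is always constant, logarithmic or linear (Theorem~\ref{thm:main}). A combinatorial property of the task, which we call \emph{patchability}, separates the last two cases. The logarithmic upper bound uses tie-breaking orders that are drawn at random once, before the adversary chooses the initial profile and the schedule.

This classification differs from that of the LOCAL model. All polynomial complexity classes on trees collapse to linear convergence time, and the logarithmic class splits in two. The same argument applies to the minority game, the main hard example of~\cite{HSCS}. On graphs of maximum degree 67, no mechanism reaches its equilibria asymptotically faster than the game itself, which takes linear time (Theorem~\ref{thm:minority}).

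We then turn to exact potential games. We prove that in every such mechanism, on some tree, there is an equilibrium in which one agent has the worse side of all its edges at once. Consequently no potential mechanism implements sinkless orientation, a basic instance of the Lov\'asz local lemma~\cite{LLL}. For vertex, edge and defective coloring we obtain the exact number of colors that potential mechanisms require (Theorem~\ref{thm:potential}). The conclusion resembles the results of Marks~\cite{Marks} on Borel colorings. Our proof uses Brouwer's theorem on a max-plus convex set where his uses determinacy.

\section{Model}

We first describe the tasks to be solved, and then the games that a designer may use.

\subsection{Networks and tasks}

A \emph{network} $N$ is a finite graph of maximum degree at most a constant $\Delta\ge2$. Each node has an input from a fixed finite set and marks its edges with distinct \emph{ports} from $\{1,\dots,\Delta\}$. The ports need not be consecutive, so deleting edges gives another network. We write $B(v,r)$ for the set of nodes within distance $r$ of $v$. The \emph{$r$-view} of $v$ is the subgraph induced by $B(v,r)$, rooted at $v$, with the inputs and all ports of its nodes, up to isomorphism. A node can name the nodes in its view by sequences of ports.

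A \emph{task} $\Pi$ consists of a finite output alphabet, a radius $r\ge1$, and a set of accepted labeled $r$-views. Thus it is a locally checkable labeling~\cite{NS}. A node \emph{accepts} or \emph{rejects} a labeling according to its view, and a \emph{solution} is a labeling that all nodes accept. We may always increase $r$ without changing who accepts. A \emph{pattern} at $v$ is a labeling of $B(v,r)$. Except where we say otherwise, the networks are trees.

In the LOCAL model, nodes with unique identifiers exchange messages with their neighbors in synchronous rounds. Following~\cite{HSCS}, a task is \emph{efficient} if it has a deterministic $O(\log^* n)$-round algorithm. We use two standard facts. Any constant power of a network or of its line graph can be colored with $O(1)$ colors in $O(\log^* n)$ rounds~\cite{Linial}. Moreover, every efficient task has a \emph{normal form}~\cite{CKP,HSCS}: for some $t$, a function of $t$-views turns every distance-$(2t+2)$ coloring with $\Delta^{2t+2}+1$ colors into a solution.

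The \emph{branch} of a directed edge $(u,v)$ of a tree is the side containing $u$, rooted at $u$, with the edge left dangling. In a labeled tree, the \emph{state} $s$ of $(u,v)$ consists of the labeled $r$-views of $u$ and $v$ and the two ports of the edge. The state of $(v,u)$ is then denoted by $\bar s$. There are finitely many states. If edges of two labeled trees have the same state, we may replace the branch of one by the branch of the other, and every node of the new tree keeps its labeled $r$-view. We call this operation \emph{gluing}.

\subsection{Mechanisms and fair best responses}

A \emph{mechanism} consists of a finite action set $A$, a radius $r$, a real utility for every $r$-view labeled with actions, and a map from $A$ to the output alphabet. None of these depends on $n$. On each network it defines a graphical game with one agent per node, in which agents within distance $r$ interact. All Nash equilibria in this paper are pure. The mechanism \emph{implements} $\Pi$ if the output of every equilibrium is a solution. It is a \emph{potential mechanism} if each of its games has an exact potential $\Phi$, meaning that a unilateral move changes $\Phi$ and the mover's utility by the same amount.

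Each agent has a fixed \emph{tie-breaking order} on $A$. An activated agent keeps its action if that is a best response, and otherwise takes the first best response in its order. In a \emph{fair round}, an adversary activates each agent once, one after another. A choice of orders is \emph{$t$-good} for $N$ if play reaches an equilibrium within $t$ rounds, from every initial profile and under every schedule.

For $n\ge2$, the \emph{convergence time} $T(n)$ is the least $t$ such that, for each network with at most $n$ nodes, independent uniformly random orders are $t$-good with probability at least $1-1/n$. It is infinite if there is no such $t$. Randomness matters only in Lemma~\ref{lem:logupper}. Our other upper bounds hold for all orders, and our lower bounds use only the existence of one good choice for each network.

\section{Convergence time of optimal mechanisms}

The following property marks the boundary of sublinear convergence. It extends to tasks with inputs the notion of an $\ell$-full set, due to Bernshteyn. Brandt et al.~\cite{Trees} showed that this notion characterizes $O(\log n)$-round solvability on regular trees without inputs.

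\begin{definition}
A task is \emph{patchable} if, for some choice of its radius $r$ and some $k>r$, each node $v$ of each tree can be given a nonempty set $P(v)$ of \emph{permitted} patterns such that the following hold.
\begin{enumerate}[noitemsep]
\item The set $P(v)$ depends only on the $k$-view of $v$.
\item Any one permitted pattern, and any two permitted patterns at nodes of distance at least $k$, extend to a solution in which all patterns are permitted.
\end{enumerate}
\end{definition}

\begin{theorem}[convergence trichotomy]\label{thm:main}
Let $\Pi$ be a task that has a solution on every tree of maximum degree at most $\Delta$. On these trees, exactly one of the following holds.
\begin{enumerate}[noitemsep]
\item $\Pi$ is efficient, and a potential mechanism implements it with convergence time $O(1)$.
\item $\Pi$ is patchable but not efficient. Some mechanism implements it with convergence time $O(\log n)$, and every mechanism that implements it needs $\Omega(\log n)$.
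\item $\Pi$ is not patchable. Some mechanism implements it with convergence time $O(n)$, and every mechanism that implements it needs $\Omega(n)$.
\end{enumerate}
The upper bound in the second case uses random tie-breaking orders. The other bounds hold for all orders.
\end{theorem}

We prove the lower bounds first and then construct the three mechanisms.

\subsection{Lower bounds}

We work with a variant of the mending radius. The \emph{repair radius} $\rho(n)$ of a task is the least $\rho$ such that, on networks with at most $n$ nodes, every labeling can be turned into a solution by changing labels only within distance $\rho$ of the rejecting nodes. As observed in~\cite{HSCS}, the equilibria of a mechanism are themselves the solutions of a task, in which a node accepts if it is playing a best response.

\begin{lemma}\label{lem:speed}
On any class of networks, the equilibrium task of a mechanism has repair radius $O(T(n))$.
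\end{lemma}

\begin{proof}
Partition the agents into $O(1)$ classes so that agents within distance $r$ are in different classes. Take $T(n)$-good orders, start from the given labeling, and activate the classes one after another in each round. An agent moves only if it rejected initially or if an agent within distance $r$ has moved before. Hence the changes spread by at most $r$ per class, and by $O(1)$ per round.
\end{proof}

The next lemma adapts the corresponding arguments for the mending radius~\cite{Mending}.

\begin{lemma}\label{lem:loglower}
A task on trees with $\liminf \rho(n)/\log n=0$ is efficient.
\end{lemma}

\begin{proof}
Choose $n_0$ such that, for $\rho=\rho(n_0)$ and $R=2\rho+6r+2$, at most $n_0$ nodes lie within distance $R$ of any edge. Consider a labeled forest and an edge $e$ such that all nodes whose distance from $e$ lies in $(r,R]$ accept. Cut out the subtree within distance $R$ of $e$. In this subtree, the rejecting nodes are at distance at most $r$ or at least $R-r$ from $e$. It can therefore be repaired by changes at distance at most $r+\rho$ or at least $R-r-\rho$. Copy only the changes of the first kind to the forest. The nodes within distance $2r+\rho$ of $e$ now have the same views as in the repaired subtree, so they accept. No other node sees a change.

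To solve the task, color the edges with $O(1)$ colors so that edges of equal color are more than $2R$ apart. Delete all edges and solve the one-node trees. Then restore the edges one color at a time, applying the above repair around all new edges in parallel. The coloring takes $O(\log^* n)$ rounds and the rest takes $O(1)$.
\end{proof}

The linear bound uses pumping on trees, in the spirit of Chang and Pettie~\cite{CP}. We show that no single distant branch affects which states are possible on an edge. The distant branches can then be replaced one at a time, so they have no joint effect either.

\begin{lemma}\label{lem:linlower}
A task on trees with $\liminf\rho(n)/n=0$ is patchable, for every choice of its radius.
\end{lemma}

\begin{proof}
A \emph{context} is a branch from which a proper sub-branch has been removed, leaving a second dangling edge called the \emph{hole}. Its \emph{length} is the number of nodes on the path from the hole to the top edge. We direct all edges towards the top, and write $CC'$ or $CB$ for the result of inserting a context $C'$ or a branch $B$ into the hole of $C$.

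Let $[C]$ be the set of pairs $(p,q)$ for which some labeled tree contains $C$, all nodes of $C$ accept, the hole has state $p$, and the top edge has state $q$. Define the set $[B]$ of top states of a branch in the same way. By gluing, $[CC']$ is the composition of $[C']$ with $[C]$, and $[CB]$ is the image of $[B]$ under $[C]$. The hypothesis implies that every tree has a solution, so $[B]$ is never empty. Call a relation a \emph{rectangle} if it is the product of its domain and its range.

\emph{Step 1: if $[EE]=[E]$, then $[E]$ is a rectangle.} Let $p$ lie in the domain and $q$ in the range. Since $[E^t]=[E]$ for all $t\ge1$, the relation $[E]$ is transitive and has arbitrarily long walks starting at $p$. A long walk repeats a state, so there is $p'$ with $(p,p'),(p',p')\in[E]$. Likewise there is $q'$ with $(q',q'),(q',q)\in[E]$. It suffices to show that $(p',q')\in[E]$.

Glue $t$ copies of a witness for $(p',p')$. This gives a labeled tree containing a chain $E^t$ of accepting nodes, with state $p'$ between consecutive copies. Do the same for $q'$. Insert the branch at the top of the first chain into the hole of the second chain, keeping all labels. The new tree has at most $at$ nodes, where $a$ does not depend on $t$. Its rejecting nodes lie in the two end pieces or within distance $r$ of the junction.

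The connecting edges in the middle of the two chains are at distance at least $t/2-r-2$ from the rejecting nodes. For a suitable large $n$ and $t=\lfloor n/a\rfloor$, this exceeds $\rho(n)+r$. A repair therefore gives a solution in which these edges still have states $p'$ and $q'$. The context between them is a power of $E$, so $(p',q')\in[E]$.

\emph{Step 2: long contexts give rectangles.} Write a context as a product of contexts of length one. Color each pair $i<j$ by the relation of the product of factors $i+1,\dots,j$. By Ramsey's theorem there is $m>r$ such that length at least $m$ forces a monochromatic triangle, and hence a factor $E$ with $[EE]=[E]$. Composing a rectangle with other relations gives a rectangle. Thus $[C]$ is a rectangle whenever $C$ has length at least $m$.

\emph{Step 3: the permitted patterns.} For such a context $C$, the nonempty set $[CB]$ equals the range of $[C]$, whatever $B$ is. So the set of top states of a branch does not change when we replace one sub-branch rooted at depth $m$. Replacing all of them in turn shows that this set depends only on the nodes of depth less than $m$, with their inputs and ports.

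Let $B$ and $B'$ be the branches of $(u,v)$ and $(v,u)$. By gluing, a state $s$ occurs on $(u,v)$ in some solution exactly when $s\in[B]$ and $\bar s\in[B']$. Hence the set $P(u)$ of all patterns that occur at $u$ in solutions depends only on the $m$-view of $u$.

It remains to extend two such patterns, at nodes $u$ and $w$ of distance at least $k=m+1$. Let $C$ be the context between the first and last edges of the path from $u$ to $w$. A solution containing the pattern at $u$ gives the first edge a state $p$ in the domain of $[C]$. A solution containing the pattern at $w$ gives the last edge a state $q$ in its range. Then $(p,q)\in[C]$, and gluing the three pieces gives a solution containing both patterns.
\end{proof}

\subsection{Constructing the mechanisms}

For efficient tasks we modify the simulation game of~\cite{HSCS} so that it works from every initial profile.

\begin{lemma}\label{lem:const}
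Every efficient task is implemented by a potential mechanism with convergence time $O(1)$.
\end{lemma}

\begin{proof}
Take a normal form, extended arbitrarily to improper colorings. An action consists of a color and an output. The potential subtracts $W^2$ for each pair of equal colors within distance $2t+2$, subtracts $Wi$ for each node of color $i$, and subtracts $1$ for each output that differs from the one prescribed by the normal form. An agent's utility is the sum of the terms that involve it. For a large constant $W$, its best response is the least color unused by the others within distance $2t+2$, together with the prescribed output. So equilibria give solutions.

After one round the coloring is proper, and from then on colors only decrease. Suppose that the classes of colors below $i$ are final. Then no node leaves class $i$, and after one more round no further node can enter it. Thus all colors are final after $O(1)$ rounds, and the outputs are correct one round later.
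\end{proof}

The other two mechanisms are easier to describe as algorithms. In a \emph{rewriting system} of radius $\ell$, each node has a register with finitely many values. The $\ell$-view of $v$, with the register contents, determines its output and a possibly empty set of \emph{options}. Each option overwrites the registers in $B(v,\ell)$, and different options carry different \emph{tags} from a fixed finite set. A configuration is \emph{terminal} if no node has an option.

An agent can change only its own action, and its set of best responses does not depend on what it played before. The following lemma removes both obstacles. We prove it in Appendix~\ref{app:sim}.

\begin{lemma}\label{lem:sim}
For every rewriting system there is a mechanism whose profiles encode configurations and whose actions carry tags. On trees with at least two nodes it has the following properties.
\begin{enumerate}[noitemsep]
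\item Every equilibrium encodes a terminal configuration and has the same outputs.
\item From round 4 on, activating $v$ either preserves the configuration or executes one option of $v$. If $v$ has an option at two consecutive activations, it executes an option in at least one of them.
\item Once the configuration is terminal after round 3, play reaches an equilibrium within two rounds.
\item Suppose that the order of $v$ puts all actions with tag $\tau$ first. Whenever $v$ executes an option after round 3 and one with tag $\tau$ is available, it executes that one.
\end{enumerate}
\end{lemma}

An isolated agent is simply rewarded for a correct output, so we ignore one-node trees.

The logarithmic mechanism moves inconsistencies through the tree without letting them turn back. They may multiply as they move. However, each step shields one direction, and random orders make it unlikely that any long path stays unshielded.

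\begin{lemma}\label{lem:logupper}
Every patchable task is implemented by a mechanism with convergence time $O(\log n)$.
\end{lemma}

\begin{proof}
The register of $v$ encodes a pattern $X_v\in P(v)$ and a set $I(v)$ of neighbors. We decode it through a surjection that depends on the view, so every register value is legal. The output of $v$ is its own label in $X_v$.

An edge $uv$ is \emph{inconsistent} if $X_u$ and $X_v$ disagree where both are defined. If no edge is inconsistent, the outputs have pattern $X_v$ at every $v$, so they form a solution. The directed edge $(u,v)$ is a \emph{fault} with \emph{head} $v$ if $uv$ is inconsistent and either $u\in I(v)$ or $v\notin I(u)$. Each inconsistent edge is a fault in at least one direction.

A node $v$ that is the head of a fault treats the fault $(u,v)$ with the least port. It has one option for each simple path $v_0=u,v_1=v,\dots,v_j$ such that either $j=k$, or $j<k$ and $v_j$ is a leaf. The tag is the port sequence from $v$ to $v_j$. Let $U=\{v_1,\dots,v_{\min(j,k-1)}\}$. The option does two things.
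\begin{enumerate}[noitemsep]
\item It gives the nodes of $U$ permitted patterns that make all edges of the path consistent. Such patterns exist by patchability, applied to $X_u$ and, if $j=k$, to $X_{v_k}$. They can be found in a view of constant radius.
\item For each edge $xy$ with $x\in U$ and $y$ off the path, it adds $x$ to $I(y)$ and removes $y$ from $I(x)$. Afterwards $(x,y)$ may be a fault, but $(y,x)$ is not.
\end{enumerate}
Terminal configurations have no inconsistent edge, so the mechanism from Lemma~\ref{lem:sim} implements the task.

Consider play from round 4 on. When a fault $e$ is treated, we regard all faults on edges incident to $U$ as removed, and the resulting faults $(x,y)$ as new \emph{children} of $e$. No other fault is affected. Every fault is removed within two further rounds, because its head executes an option and then belongs to $U$. Hence, if a fault is present after round $2L+5$, there is a sequence $e_0,\dots,e_L$ in which each fault is a child of the previous one.

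A child lies beyond its parent and points away from it. The sequence therefore lies in order on a non-backtracking walk, which in a tree is a simple path $Q$ from $e_0$ to $e_L$. This path has at least $L+2$ nodes, and consecutive heads are at distance at most $k-1$.

Consider a node of $Q$ other than the first one and the last $k-1$. Call it \emph{blocking} if its order puts first all actions tagged with the port sequence of the next $k-1$ edges of $Q$. The head of $e_i$ cannot be blocking. Otherwise it would have treated $e_i$ by the option that follows $Q$, and no child of $e_i$ would lie on $Q$. It follows that $Q$ has no $k$ consecutive blocking nodes.

On any fixed directed path, the nodes under consideration are blocking independently, each with probability at least $p=1/|A|!$. A path with at least $L+2$ nodes contains at least $L/k-2$ disjoint runs of $k$ such nodes. There are at most $n^2$ directed paths. So the probability that some path of this length has no blocking run is at most
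\[
 n^2(1-p^k)^{L/k-2},
\]
which is at most $1/n$ for a suitable $L=O(\log n)$. This event depends only on the tree and the orders. Outside it, every initial profile and schedule lead to an equilibrium within $2L+7$ rounds.
\end{proof}

For arbitrary tasks, we combine the same idea with the dynamic program of Kearns et al.~\cite{KLS}.

\begin{lemma}\label{lem:linupper}
Every task that is solvable on all trees is implemented by a mechanism with convergence time $O(n)$.
\end{lemma}

\begin{proof}
Node $v$ stores a pattern $X_v$, a set $I(v)$, and a set $D_{v\to u}$ of patterns for each neighbor $u$. Faults are defined as before. The intended value of $D_{v\to u}$ is the set of accepted patterns at $v$ that agree with some member of $D_{w\to v}$ for every neighbor $w\ne u$. Define $P(v)$ in the same way using all neighbors. The only option of $v$ is the first of the following that applies.
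\begin{enumerate}[noitemsep]
\item If some $D_{v\to u}$ differs from its intended value, update all these sets.
\item If $X_v\notin P(v)$ and $P(v)\neq\emptyset$, replace $X_v$ by a member of $P(v)$.
\item If some fault $(u,v)$ can be removed by choosing $X_v\in P(v)$, do so for the least such port. For every neighbor $y\ne u$, add $v$ to $I(y)$ and remove $y$ from $I(v)$.
\end{enumerate}
By induction on the height of the branch, all sets $D_{v\to u}$ reach their unique stable values in $O(n)$ rounds. Then $P(v)$ is the set of patterns at $v$ that occur in solutions, and two rounds later $X_v\in P(v)$ holds permanently. From then on every fault can be treated. As before, faults last at most two further rounds and their lines of descent follow simple paths, so none is left after $O(n)$ more rounds. The same reasoning shows that a terminal configuration has the stable sets, has $X_v\in P(v)$ everywhere, and has no faults. Now apply Lemma~\ref{lem:sim}.
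\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:const}, \ref{lem:logupper} and~\ref{lem:linupper} give the upper bounds. For the lower bounds, take any mechanism that implements $\Pi$. We may assume that its radius is at least that of $\Pi$. If $T(n)$ is not $\Omega(\log n)$, then its equilibrium task is efficient by Lemmas~\ref{lem:speed} and~\ref{lem:loglower}, and so is $\Pi$. If $T(n)$ is not $\Omega(n)$, then its equilibrium task is patchable by Lemmas~\ref{lem:speed} and~\ref{lem:linlower}. Applying the output map to the permitted patterns shows that $\Pi$ is patchable too. In particular efficient tasks are patchable, so the three cases are disjoint.
\end{proof}

The mechanism of Lemma~\ref{lem:logupper} can be simulated in $O(\log n)$ randomized LOCAL rounds, as in~\cite{HSCS}. Hence the tasks of LOCAL complexity $\Theta(n^{1/j})$ on trees~\cite{CP} are not patchable, and their optimal convergence time is $\Theta(n)$ for every $j$. We next exhibit much easier tasks that also need linear time.

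\subsection{Minority game}

Consider trees of maximum degree 13 with inputs $\pm1$. Call $w$ a \emph{child} of its neighbor $v$ if their edge has port 1 at $w$ and another port at $v$. A node with twelve children is a \emph{relay}, and all other nodes are \emph{sources}. The \emph{relay task} has outputs $+1$, $-1$ and $\bot$. A source must output its input. A relay whose children all output the same $b\in\{\pm1\}$ must output $b$.

This task takes $O(\log n)$ LOCAL rounds. Every relay has a source among its descendants within distance $\log_{12}n$. It outputs the input of the nearest one, breaking ties lexicographically by ports, and thereby agrees with one of its children.

The task is not patchable, however. Take a complete 12-ary tree of depth greater than $k$ whose inner nodes are relays. The root must output $+1$ if all leaves have input $+1$, and $-1$ if they all have input $-1$. Its $k$-view is the same in both cases, so no pattern can be permitted there. Thus the relay task has optimal convergence time $\Theta(n)$.

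We transfer this example to the \emph{minority game}, in which each agent plays $\pm1$ and wants to differ from as many neighbors as possible. Its equilibria are the locally optimal cuts. On bounded-degree graphs these can be computed in $O(\log^6 n)$ randomized LOCAL rounds~\cite{Potential}.

\begin{theorem}\label{thm:minority}
On graphs of maximum degree at most 67, every mechanism that implements locally optimal cut has convergence time $\Omega(n)$. The minority game itself has convergence time $O(n)$.
\end{theorem}

\begin{proof}
Each move in the minority game enlarges the cut, which gives the upper bound. For the lower bound we turn each instance $N$ of the relay task into a graph $G(N)$ whose locally optimal cuts solve that instance.

In a locally optimal cut, a vertex whose neighbors have nonzero sum takes the opposite sign. A \emph{gate} is a vertex with designated input neighbors and at most one other neighbor. If its inputs sum to at least 2 in absolute value, they determine its value. In particular, two gates of value $x$ feed a gate of value $-x$.

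For each node $v$ of $N$, create two nonadjacent \emph{twins} with the same neighborhood, which will have odd size. They have a common value $x_v$. A gate whose inputs are the two twins has value $-x_v$, and negation gives gates of value $x_v$. We create a fresh gate of this kind each time one is needed. Node $v$ also has six \emph{output gates}. We say that $v$ outputs $b$ if all six have value $bx_v$, and outputs $\bot$ otherwise. For a source with input $b$, they are simply six gates of value $bx_v$.

For a relay $v$ and each child $w$, create two gates $z_w$ and $z'_w$. The inputs of $z_w$ are two output gates of $w$, two gates of value $x_w$, and two of value $-x_v$. The inputs of $z'_w$ are two negations fed by the other four output gates of $w$, two gates of value $-x_w$, and two of value $-x_v$. If $w$ outputs $+1$, then $z_w=-x_w$ and $z'_w=x_w$. If $w$ outputs $-1$, then $z_w=z'_w=x_v$. So if $w$ outputs $b$, we have
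\[
 z_w+z'_w=(1-b)x_v .
\]
Split the children into six pairs. Each pair feeds its four gates, together with two gates of value $-x_v$, into one output gate of $v$. If all children output $b$, these inputs sum to $-2bx_v$, so $v$ outputs $b$.

The twins of $v$ have at most $12\cdot4+6\cdot2=60$ neighbors that serve $v$, and at most 6 that serve its parent. If the total is even, we add one unused gate. The maximum degree is then at most 67. We assign ports in $G(N)$ by a fixed local rule.

Assign each vertex of $G(N)$ to the node for which it was created. Each node receives $O(1)$ vertices, and adjacent vertices belong to equal or adjacent nodes. Given a mechanism for locally optimal cut, define a task on trees as follows. The label of $v$ lists the actions of its vertices, and $v$ accepts if they all play best responses in $G(N)$. If $T(n)$ is not $\Omega(n)$, then Lemma~\ref{lem:speed}, applied to $G(N)$, shows that this task has $\liminf\rho(n)/n=0$. It is then patchable by Lemma~\ref{lem:linlower}. Its solutions map label by label to solutions of the relay task, so the relay task is patchable, a contradiction.
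\end{proof}

\section{Mechanism design with potential games}

By Lemma~\ref{lem:linupper}, every solvable task on trees has a convergent mechanism. Potential mechanisms implement all efficient tasks, as well as some harder ones such as locally optimal cut. In this section we show that they miss several of the best-known tasks of logarithmic complexity.

In \emph{sinkless orientation}, each edge is claimed by exactly one endpoint, and every node of degree $\Delta$ must claim an edge. In a \emph{coloring with defect $d$}, every node has at most $d$ neighbors of its own color. In an \emph{edge coloring}, both endpoints output the color of each edge, and adjacent edges have different colors.

\begin{theorem}\label{thm:potential}
On trees of maximum degree at most $\Delta$, where $\Delta\ge2$, the following hold.
\begin{enumerate}[noitemsep]
\item No potential mechanism implements sinkless orientation.
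\item A potential mechanism implements $c$-coloring with defect $d$ if and only if $c(d+1)>\Delta$.
\item A potential mechanism implements edge coloring with $c$ colors if and only if $c\ge2\Delta-1$.
\end{enumerate}
\end{theorem}

The proof starts from the fact that a maximizer of a slightly perturbed potential is still an equilibrium. We use Brouwer's theorem to find branches for which the state of each edge at a central node is tied with its reverse, up to the perturbation. The perturbation then decides all these ties against the central node.

\subsection{Constructing the equilibria}

Fix a potential mechanism of radius $r\ge1$. We first recall that its potential is a sum of local terms; compare Babichenko and Tamuz~\cite{BT}.

\begin{lemma}\label{lem:localpot}
There is a function $\phi$ of labeled $r$-views such that, on every network, the sum of $\phi$ over all nodes is a potential.
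\end{lemma}

\begin{proof}
Fix an action $0$. For a profile $a$, let $a_X$ agree with $a$ on $X$ and be $0$ elsewhere. Put $\Phi_Y(a)=\sum_{X\subseteq Y}(-1)^{|Y\setminus X|}\Phi(a_X)$, so that $\Phi=\sum_Y\Phi_Y$ and $\Phi_\emptyset$ is constant. For $v\in Y$, pairing $X$ with $X\cup\{v\}$ shows that we may replace $\Phi$ by the utility of $v$ in the formula for $\Phi_Y$. Hence $\Phi_Y$ vanishes unless $Y\subseteq B(v,r)$, and it is determined by the labeled view of $v$. Let $\phi$ at $v$ be $\sum_{Y\ni v}\Phi_Y/|Y|$.
\end{proof}

Call an edge \emph{full} if all nodes within distance $r$ of it have degree $\Delta$, and let $S$ be the set of states of full edges. Fix an integer $\beta$. A \emph{bias} is a function $\theta\colon S\to\{-\beta,\dots,\beta\}$. We consider trees without ports in which some full edges are directed and carry a bias. A \emph{decoration} of such a tree is a choice of ports and actions. Its \emph{energy} is the sum of $\hat\phi=\lfloor\Lambda\phi\rfloor$ over all nodes, plus the value of each bias at the state of its edge.

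There are finitely many utility values, so each improving move gains at least some fixed $g>0$. It affects at most $C$ terms of the energy, for a constant $C$, and thus raises the energy by at least $\Lambda g-C(1+2\beta)$. We choose $\Lambda$ to make this positive. Then \emph{every decoration of maximum energy is a Nash equilibrium} on the tree with the chosen ports.

We generate a family of branches as follows. It contains the complete $(\Delta-1)$-ary branch $B_0$ of depth $r+1$, without biases. Given members $B_2,\dots,B_\Delta$ and a bias $\theta$, it also contains the branch obtained by attaching them to a new root, whose dangling edge points out of the branch and carries $\theta$.

The \emph{message} $\mu_B\colon S\to\mathbb Z$ of a member $B$ is defined by attaching a copy of $B_0$ to its dangling edge. The value $\mu_B(s)$ is the maximum total of the energy terms of $B$, including its dangling edge, over all decorations that give this edge the state $s$. Any state can be changed into any other by redecorating a bounded neighborhood. Hence $\max\mu_B-\min\mu_B\le H$ for a constant $H$ independent of $B$. In particular, there are only finitely many messages up to additive constants.

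A \emph{star} is a tuple $(s_1,\dots,s_\Delta)\in S^\Delta$ that lists, in any order, the states of the edges leaving one node of some decorated tree. Every state in $S$ occurs in a star. We write $\hat\phi(\vec s)$ for the term at the center. For functions $\mu_j\colon S\to\mathbb R$, define the \emph{value} of a star, and a further function on $S$, by
\begin{align*}
 V(\vec s)&=\hat\phi(\vec s)+\sum_{j=1}^{\Delta}\mu_j(\bar s_j),\\
 F(\mu_2,\dots,\mu_\Delta)(s)&=\max\Bigl\{\hat\phi(\vec s)+\sum_{j=2}^{\Delta}\mu_j(\bar s_j)\;:\;\vec s\text{ is a star and }s_1=s\Bigr\}.
\end{align*}
Suppose that we attach members $B_1,\dots,B_\Delta$ to a center and take $\mu_j=\mu_{B_j}$. Then $V(\vec s)$ is the maximum energy of a decoration with star $\vec s$ at the center. Indeed, we may start from any tree that realizes $\vec s$ and glue in an optimal decoration of each $B_j$ in turn. By the same argument, the branch built from $B_2,\dots,B_\Delta$ and $\theta$ has message $F(\mu_{B_2},\dots,\mu_{B_\Delta})+\theta$.

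A finite set of messages need not contain a fixed point of this recursion, so we enlarge it. A \emph{menu} is a pointwise maximum of finitely many functions $\mu_B+\alpha_B$, where the $\alpha_B$ are real constants. Menus let us choose the branches after choosing the star. Every menu also satisfies $\max\mu-\min\mu\le H$. Since addition distributes over maxima, $F(\mu_2,\dots,\mu_\Delta)+\theta$ is a menu whenever the $\mu_j$ are menus and $\theta$ is a bias. We write $\mu_{-i}$ for a tuple with its $i$-th entry omitted.

\begin{lemma}\label{lem:realize}
Let $\mu_1,\dots,\mu_\Delta$ be menus and let $\vec s$ be a star of maximum value. Then $\vec s$ occurs in a Nash equilibrium on some tree. Moreover, each $s_i$ maximizes $F(\mu_{-i})(s)+\mu_i(\bar s)$ over $s\in S$.
\end{lemma}

\begin{proof}
For each $j$, choose a term $\mu_{B_j}+\alpha_j$ of the menu $\mu_j$ that attains its value at $\bar s_j$. Replacing the menus by these terms preserves the value of $\vec s$ and increases the value of no star. Thus $\vec s$ occurs in a decoration of maximum energy of the tree formed from $B_1,\dots,B_\Delta$. This decoration is an equilibrium. For the last claim, $F(\mu_{-i})(s)+\mu_i(\bar s)$ is the largest value of a star whose $i$-th entry is $s$.
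\end{proof}

\begin{lemma}\label{lem:fix}
Let $G$ be a continuous map from $(\mathbb R^S)^h$ to itself that sends tuples of menus to tuples of menus. Then there is a tuple $\vec\mu$ of menus such that $\mu_i-G(\vec\mu)_i$ is a constant function for every $i$.
\end{lemma}

\begin{proof}
Let $\nu_1,\dots,\nu_J$ represent all messages up to additive constants. We use the max-plus projection~\cite{CGQ}
\[
 \pi(x)=\max_{j}\Bigl(\nu_j+\min_{s\in S}\bigl(x(s)-\nu_j(s)\bigr)\Bigr).
\]
It is continuous, its values are menus, and $\pi(x)\le x$. If $\nu_j+\alpha\le x$, then $\nu_j+\alpha\le\pi(x)$. Hence $\pi(x)=x$ for every menu $x$.

Now apply $\pi$ to each of the $h$ coordinates, then apply $G$, and finally subtract from each coordinate its minimum. This is a continuous map from the cube $([0,H]^S)^h$ to itself. By Brouwer's theorem it has a fixed point $\vec\mu$. Its coordinates are menus, so $\pi$ leaves them unchanged, and the claim follows.
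\end{proof}

\subsection{Proving the impossibility results}

The next lemma makes precise the statement that one agent can have the worse side of all its edges.

\begin{lemma}\label{lem:loser}
For every potential mechanism and all functions $\theta_1,\dots,\theta_\Delta\colon S\to\mathbb Z$, some Nash equilibrium on some tree contains a star with $\theta_i(s_i)\le\theta_i(\bar s_i)$ for every $i$.
\end{lemma}

\begin{proof}
Choose $\beta$ so that all $\theta_i$ are biases. Lemma~\ref{lem:fix} gives menus with $\mu_i=F(\mu_{-i})+\theta_i$ up to additive constants. Take a star of maximum value. By Lemma~\ref{lem:realize} it occurs in an equilibrium, and $s_i$ maximizes
\[
 \mu_i(s)+\mu_i(\bar s)-\theta_i(s).
\]
The sum of the first two terms is the same at $s_i$ and at $\bar s_i$. Therefore $\theta_i(s_i)\le\theta_i(\bar s_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
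\emph{Sinkless orientation.} Let $\theta_i(s)$ be 1 if the tail of the edge claims it, and 0 otherwise. In the equilibrium of Lemma~\ref{lem:loser}, each edge claimed by the center is also claimed by its other endpoint. So either the center claims nothing or some edge is claimed twice.

\emph{Vertex coloring.} Suppose that $c(d+1)\le\Delta$. Assign a color $\gamma(i)$ to each index $i$ so that every color is used at least $d+1$ times. Let $\theta_i(s)$ be 1 if the tail outputs $\gamma(i)$, and 0 otherwise. In the equilibrium of Lemma~\ref{lem:loser}, the $i$-th neighbor has the color of the center whenever $\gamma(i)$ is that color. Hence the defect exceeds $d$.

If $c(d+1)>\Delta$, we use the argument of Lov\'asz~\cite{Lovasz}. Each agent pays one unit per neighbor of its own color. Minus the number of monochromatic edges is a potential, and in equilibrium each agent pays at most $\lfloor\Delta/c\rfloor\le d$.

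\emph{Edge coloring.} With at least $2\Delta-1$ colors the task is efficient, and Lemma~\ref{lem:const} applies. Conversely, take a potential mechanism that implements edge coloring with colors $1,\dots,c$. Let $\theta(s)=\theta(\bar s)$ be the larger of the colors that the two endpoints give the edge, and let $\beta=c$. Lemma~\ref{lem:fix} gives menus that satisfy, up to additive constants,
\[
 \mu=F(\nu,\dots,\nu)+\theta,\qquad \nu=F(\mu,\dots,\mu)-\theta .
\]
Let $\vec s$ be a star of maximum value for $(\nu,\dots,\nu)$, and let $\vec t$ be one for $(\mu,\dots,\mu)$. Put $K(s)=\mu(s)+\nu(\bar s)$. By Lemma~\ref{lem:realize}, each $s_i$ maximizes $K-\theta$ and each $\bar t_j$ maximizes $K+\theta$. Adding the two resulting inequalities gives $\theta(s_i)\le\theta(t_j)$ for all $i$ and $j$. Both stars occur in equilibria, so each has $\Delta$ distinct colors. They share at most one color, and thus $c\ge2\Delta-1$.
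\end{proof}

\subsection{Case study: coloring game}

Hirvonen et al.~\cite{HSCS} showed that best responses can fail to 4-color a torus, whose degree is 4, and that a simulation game removes this failure. Our results settle the corresponding design problem on trees for every number of colors.

\begin{corollary}
Consider proper $c$-coloring of trees of maximum degree at most $\Delta$, where $\Delta\ge3$. The optimal convergence time is $O(1)$ for $c>\Delta$, is $\Theta(\log n)$ for $3\le c\le\Delta$, and is $\Theta(n)$ for $c=2$. A potential mechanism exists only in the first case.
\end{corollary}

\begin{proof}
The task is efficient exactly when $c>\Delta$~\cite{Linial,CKP}. For $c\ge3$, permit all proper colorings of $B(v,1)$. Two of them at distance at least 4 extend greedily along the connecting path and then outwards, so the task is patchable. For $c=2$, take a long path on which every node has port 1 on the left and port 2 on the right. Nodes far from the ends have equal views and so permit the same patterns. The same pattern at two nodes of odd distance has no extension, so the task is not patchable. Now apply Theorems~\ref{thm:main} and~\ref{thm:potential}.
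\end{proof}

\section{Conclusion}

On bounded-degree trees, the best anonymous mechanism with finitely many actions converges in constant, logarithmic or linear time. Distributed complexity determines the first class, and patchability determines the boundary between the other two. Requiring an exact potential is a real restriction: some tasks with a logarithmic-time mechanism have no potential mechanism at all.

Our results have several limitations. The lower bounds use adversarial initial profiles, and we make no claim about a prescribed or random start. The logarithmic upper bound uses random tie-breaking orders, and we do not know whether one common order suffices. The trichotomy is proved only for trees. Finally, Lemma~\ref{lem:loser} gives a necessary condition for implementation by a potential game. Finding a condition that is also sufficient would tell us exactly which locally verifiable tasks can be solved by local search.

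\begin{thebibliography}{17}

\bibitem{AV} B. Awerbuch and G. Varghese. Distributed program checking: a paradigm for building self-stabilizing distributed protocols. In \emph{Proc. FOCS}, 1991.

\bibitem{BT} Y. Babichenko and O. Tamuz. Graphical potential games. \emph{Journal of Economic Theory} 163, 2016.

\bibitem{Potential} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

\bibitem{Mending} A. Balliu, J. Hirvonen, D. Melnyk, D. Olivetti, J. Rybicki, and J. Suomela. Local mending. In \emph{Proc. SIROCCO}, 2022. arXiv:2102.08703.

\bibitem{Trees} S. Brandt, Y.-J. Chang, J. Greb\'ik, C. Grunau, V. Rozho\v{n}, and Z. Vidny\'anszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. In \emph{Proc. ITCS}, 2022. arXiv:2106.02066.

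\bibitem{LLL} S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempi\"ainen, J. Rybicki, J. Suomela, and J. Uitto. A lower bound for the distributed Lov\'asz local lemma. In \emph{Proc. STOC}, 2016.

\bibitem{CKP} Y.-J. Chang, T. Kopelowitz, and S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. \emph{SIAM J. Comput.} 48(1), 2019.

\bibitem{CP} Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. \emph{SIAM J. Comput.} 48(1), 2019.

\bibitem{CGQ} G. Cohen, S. Gaubert, and J.-P. Quadrat. Duality and separation theorems in idempotent semimodules. \emph{Linear Algebra Appl.} 379, 2004.

\bibitem{HSCS} J. Hirvonen, L. Schmid, K. Chatterjee, and S. Schmid. Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory. arXiv:2102.13457, 2021.

\bibitem{KLS} M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In \emph{Proc. UAI}, 2001.

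\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21(1), 1992.

\bibitem{Lovasz} L. Lov\'asz. On decomposition of graphs. \emph{Studia Sci. Math. Hungar.} 1, 1966.

\bibitem{MW} J. R. Marden and A. Wierman. Distributed welfare games. \emph{Operations Research} 61(1), 2013.

\bibitem{Marks} A. S. Marks. A determinacy approach to Borel combinatorics. \emph{J. Amer. Math. Soc.} 29(2), 2016.

\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior} 14(1), 1996.

\bibitem{NS} M. Naor and L. Stockmeyer. What can be computed locally? \emph{SIAM J. Comput.} 24(6), 1995.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

We let an agent write to nearby registers through the additive encoding used in~\cite{Potential}, and we let the agents around it remember its previous action.

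\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Identify the register values with a cyclic group. The \emph{core} of an agent $v$ consists of a group element for each node of $B(v,\ell)$, a counter modulo 3, and a tag. The register of $w$ is the sum of the elements that the cores assign to $w$. Fix a tournament on the cores in which every core with counter $i+1$ beats every core with counter $i$.

An action of $v$ consists of a core, a \emph{copy} of the core of each other agent in $B(v,2\ell)$, and an output. Entries are indexed by port sequences, and entries that name no node are ignored, so one finite action set serves all agents. The tag of an action is the tag of its core.

An action has utility 1 if its copies are accurate, its output is the one prescribed by the resulting registers, and its core is \emph{correct}. Otherwise it has utility 0. Correctness depends on the copies of $v$'s core held by the other agents in $B(v,2\ell)$.
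\begin{itemize}[noitemsep]
\item If they all equal $c$, decode the registers in $B(v,\ell)$ using $c$ as the core of $v$. If $v$ then has no option, only $c$ is correct. Otherwise each option gives one correct core: add the option's register changes to $c$, increase the counter by one, and set the tag to that of the option.
\item If they take exactly two values, the winner in the tournament is correct.
\item If they take more values, a fixed default core is correct.
\end{itemize}
This mechanism has radius $2\ell$, and an action of utility 1 is always available. In an equilibrium all copies are accurate. No agent then has an option, since its own counter would be incorrect. This proves the first property.

Let $c_i$ be the core of $v$ after its activation in round $i$. Consider this activation for $i\ge3$. Every other agent was activated in round $i-1$, so each copy of $v$'s core is $c_{i-2}$ or $c_{i-1}$. There are three cases.
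\begin{enumerate}[noitemsep,label=(\alph*)]
\item All copies equal $c_{i-1}$. Then $v$ decodes the true registers. It executes an option if it has one, and otherwise keeps its core.
\item All copies equal $c_{i-2}$, and $c_{i-2}\ne c_{i-1}$. Then no other agent in $B(v,2\ell)$ has been activated since the last activation of $v$. So $v$ is still playing a best response, and $c_i=c_{i-1}$.
\item Two different values occur. Then $c_i$ is their winner.
\end{enumerate}
In every case, $c_i$ equals or beats $c_{i-1}$. For $i\ge4$, the winner in case (c) is therefore $c_{i-1}$. Thus from round 4 on a core changes only in case (a), by the execution of an option. After case (b) or (c) we have $c_i=c_{i-1}$, so the next activation of $v$ falls under case (a). This proves the second property.

Once the configuration is terminal after round 3, no core changes again. After the next full round all copies and outputs are accurate and every agent has utility 1, which proves the third property. Finally, when $v$ executes an option, its current action is not a best response, and the tags of its best responses are exactly the tags of its options. It takes the first best response in its order, which gives the fourth property.
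\end{proof}

\end{document}
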